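\documentclass[twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\cP}{{\cal P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tg}{\tilde\gamma}

\begin{document}

\title{The fifth-order law in the large deviations of mean-field spin glasses from a change of time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the law of Kondor, Parisi and Rizzo for the moments $\overline{Z^n}$ of the Sherrington-Kirkpatrick model. At every temperature below the critical one, the replicated free energy departs from its typical value by $-\frac{9}{640}(\beta n)^5(T\dot q(0))^3+O((\beta n)^7)$. One bound comes from a trial order parameter with a plateau. The opposite bound comes from running the equilibrium magnetization at a slightly different speed. No information on the optimal order parameter at $n>0$ is needed. The remainder is uniform down to zero temperature, so the law and the resulting tail with exponent $6/5$ also hold for the ground-state energy.
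\end{abstract}

\maketitle

\section{Introduction}

Almost all large samples of a mean-field spin glass have nearly the same free energy per spin, $f_{typ}$. Samples that lie below it by a fixed amount are exponentially rare. In the low-temperature phase of the Sherrington-Kirkpatrick (SK) model, the rate of this decay vanishes at $f_{typ}$ with the unusual power $6/5$. An elementary derivation is desirable for two reasons:
\begin{itemize}
\item This power underlies the $N^{-5/6}$ estimate of sample-to-sample fluctuations \cite{CPSV}, and the same mechanism enters rigorous bounds on the variance \cite{AL}.
\item Its prefactor depends only on the slope at the origin of the Parisi function $q(x)$. The rare samples are therefore governed by a single property of the typical ones.
\end{itemize}

The quantity to be computed is
\begin{equation}
\Phi(n)=-\lim_{N\to\infty}\frac{1}{\beta nN}\ln\overline{Z_J^n}\,,
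\label{defphi}
\end{equation}
where the bar is the average over the couplings $J$. Kondor \cite{Kon} found that near $T_c=1$ the first correction to $\Phi(0)=f_{typ}$ is of order $n^5$. Parisi and Rizzo \cite{PR} extended this to the whole low-temperature phase:
\begin{equation}
\Phi(n)=f_{typ}-\frac{9}{640}(\beta n)^5\,(T\dot q(0))^3+O(n^7)\,.
\label{law}
\end{equation}
They inserted a small plateau in $q(x)$ and optimized its height, assuming that the rest of the function is unchanged. They observed the absence of an $n^6$ term in a high-order expansion around $T_c$.

A trial function gives only one inequality, and the difficulty is to exclude all other competitors. Aronow and Lopatto \cite{AL} bounded the second variation of the Parisi functional along the segment leading to an arbitrary competitor. They obtained the order $n^5$, uniformly at low temperature, with unspecified constants. Pei \cite{Pei} then proved the value of the coefficient, at fixed $T>0$ and with remainder $o(n^5)$. His proof determines the shape of the true optimizer at $n>0$: the position of its first positive contact point, the marginal stability of that point and the atom it carries.

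We replace these analyses by one inequality, which involves only equilibrium quantities and holds for all competitors at once. It starts from the control representation of Auffinger and Chen \cite{AC2,JT}, in the dual form due to Mourrat \cite{Mou} (see also \cite{CGKLM}), where every bounded martingale gives a lower bound on the Parisi functional. Our contribution is the choice of the martingale. We take the equilibrium magnetization and change its clock. The resulting bound is explicit, and it matches the plateau of Ref.~\cite{PR} up to $O(n^7)$. To our knowledge, this remainder and the value of the coefficient at $T=0$ had not been proved before.

Section \ref{SC} lists the known results that we use and states the theorem. Section \ref{TC} contains the inequality, and section \ref{RSB} deduces the theorem. In section \ref{LD} we derive the tail probability and the shape of $q(x)$ at small $n$, and we conclude in section \ref{C}. Appendix \ref{appA} proves two standard estimates on the Parisi equation. Appendix \ref{appB}, which is not needed for the theorem, treats a small magnetic field.

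\section{The Variational Free Energy}
\label{SC}

The Hamiltonian is $H=-N^{-1/2}\sum_{i<j}J_{ij}\sigma_i\sigma_j$, with $\sigma_i=\pm1$ and independent standard Gaussian couplings. We put $f_J=-(\beta N)^{-1}\ln Z_J$ and $s=\beta n$, so that $Z_J^n=e^{-sNf_J}$. In terms of $s$, definition (\ref{defphi}) also makes sense at $T=0$, where $f_J$ is the ground-state energy per spin.

Let $0<T<1$. An {\it order parameter} is a nondecreasing right-continuous function $\gamma:[0,1)\to[0,\beta]$. In the usual notation $\gamma=\beta x(q)$, where $x(q)$ is the inverse of $q(x)$. Primes denote derivatives in $y$, and a dot denotes the derivative in the other variable. The Parisi equation and functional are
\begin{gather}
\dot u=-\tfrac12(u''+\gamma u'^2),\quad u(1,y)=T\ln 2\cosh\beta y,
\label{pde}\\
\cP[\gamma]=u(0,0)-\frac12\int_0^1q\,\gamma(q)\,dq\,.
\end{gather}
With $W$ a Brownian motion, define the local field by
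\begin{equation}
dX_q=\gamma(q)\,u'(q,X_q)\,dq+dW_q,\qquad X_0=0.
\label{sde}
\end{equation}
Brackets denote the average over $W$, and we set
\[
m_k(q)=\partial_y^ku(q,X_q),\quad \Gamma=\av{m_1^2},\quad \chi=\av{m_2}.
\]
We use the following known results.

(i) {\it The variational formula} \cite{Tal06,Tal07,CM}; see also Theorem 2.1 of \cite{CGKLM}. For $0\le n<1$,
\begin{equation}
-\Phi(n)=\min\{\cP[\gamma]:\gamma\ge s\}.
\label{var}
\end{equation}
At $n=0$ the minimizer is unique \cite{AC2}. We call it $\gamma_*$ and mark the associated quantities with a star. The measure with distribution function $T\gamma_*$ is the Parisi measure.

(ii) {\it Regularity and first variation} \cite{AC1,JT,Chen}. The function $u$ is even and convex in $y$, with $|u'|\le1$. At fixed $T$ its $y$-derivatives are continuous and bounded, and It\^o's formula applies to $u$ and to these derivatives. Along a segment $\gamma_\lambda=\gamma+\lambda\delta$ of order parameters,
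\begin{equation}
\frac{d}{d\lambda}\cP[\gamma_\lambda]=\frac12\int_0^1\delta\,(\Gamma_\lambda-q)\,dq\,.
\label{first}
\end{equation}
In particular, for every order parameter $\gamma$,
\begin{equation}
\int_0^1(\gamma-\gamma_*)(\Gamma_*-q)\,dq\ge0\,.
\label{opt}
\end{equation}
On the support of the Parisi measure, $\Gamma_*(q)=q$ and $\dot\Gamma_*(q)\le1$.

(iii) {\it Continuous replica symmetry breaking} (Theorem 1.1 of Lopatto's preprint \cite{Lop}). The support of the Parisi measure is an interval $[0,q_{EA}]$ with $q_{EA}>0$.

Statement (iii) concerns only $n=0$. It is a standing assumption in Ref.~\cite{PR} and an input in Ref.~\cite{AL}. At fixed $T$ we need only the weaker input of Ref.~\cite{Pei}, that $0$ is an accumulation point of the support (see appendix \ref{appA}).

We can now state the theorem. {\it For each $T_0\in(0,1)$ there are constants $C,s_0>0$ with the following property. For $0<T\le T_0$, the slope $\dot q(0)$ of the equilibrium $q(x)$ exists, $C^{-1}\le T\dot q(0)\le C$, and for $0<s=\beta n\le s_0$}
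\begin{equation}
\Big|\Phi-f_{typ}+\frac{9}{640}\,(T\dot q(0))^3s^5\Big|\le Cs^7 .
\label{main}
\end{equation}
{\it Moreover $T\dot q(0)$ has a limit as $T\to0$, and with this limit eq.~(\ref{main}) holds at $T=0$.}

Differentiating eq.~(\ref{pde}) in $y$ and applying It\^o's formula gives
\begin{equation}
\begin{aligned}
dm_1&=m_2\,dW,\\
dm_2&=m_3\,dW-\gamma m_2^2\,dq,\\
dm_3&=m_4\,dW-3\gamma m_2m_3\,dq,\\
dm_4&=m_5\,dW-\gamma(4m_2m_4+3m_3^2)\,dq,
\end{aligned}
\label{ito}
\end{equation}
with $m_1(0)=m_3(0)=0$ by parity. Hence, almost everywhere,
\begin{equation}
\dot\Gamma=\av{m_2^2},\quad
\ddot\Gamma=\av{m_3^2}-2\gamma\av{m_2^3},\quad
\dot\chi=-\gamma\dot\Gamma .
\label{mom}
\end{equation}

\section{A Change of Time}
\label{TC}

Let $\gamma$ and $\tg$ be order parameters, and let $X$, $m_k$, $\Gamma$, $\chi$ refer to $\gamma$. Let $\theta$ be an increasing bijection of $[0,1]$, piecewise $C^1$, with $\dot\theta$ bounded away from zero. We claim that
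\begin{align}
\cP[\tg]-\cP[\gamma]\ge{}&\int_0^1\chi(\theta)\big(\dot\theta^{1/2}-\dot\theta\big)\,dq\nonumber\\
&+\frac12\int_0^1\tg\,\big(\Gamma(\theta)-\Gamma\big)\,dq\nonumber\\
&+\frac12\int_0^1(\tg-\gamma)(\Gamma-q)\,dq\,.
\label{key}
\end{align}

To prove this, define
\[
M_q=m_1(\theta(q)),\qquad
B_q=\int_0^{\theta(q)}\frac{dW_t}{\dot\theta(\theta^{-1}(t))^{1/2}}\,.
\]
In the time-changed filtration $M$ is a martingale. The process $B$ is a Brownian motion, since its quadratic variation is $q$. We have $\av{M_q^2}=\Gamma(\theta(q))$, and the first of eqs.~(\ref{ito}) gives
\[
\av{M_1B_1}=\int_0^1\chi(\theta)\,\dot\theta^{1/2}\,dq\,.
\]

Let $\tilde u$ solve eq.~(\ref{pde}) for $\tg$, and put $Y_q=B_q+\int_0^q\tg M\,dt$. The drift of $\tilde u(q,Y_q)$ is
\[
\tg\,\big(M\tilde u'-\tfrac12\tilde u'^2\big)\le\tfrac12\tg M^2 .
\]
Writing $\varphi(y)=T\ln2\cosh\beta y$, we get
\[
\tilde u(0,0)\ge\av{\varphi(Y_1)}-\frac12\int_0^1\tg\av{M_q^2}\,dq\,.
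\]
Since $\varphi$ is convex and $\varphi'(X_1)=M_1$,
\[
\varphi(Y_1)\ge\varphi(X_1)+M_1(Y_1-X_1).
\]
Also $\av{M_1Y_1}=\av{M_1B_1}+\int\tg\av{M_q^2}\,dq$, because $M$ is a martingale. Therefore
\begin{equation}
\tilde u(0,0)\ge S+\int\chi(\theta)\dot\theta^{1/2}dq+\frac12\int\tg\,\Gamma(\theta)\,dq,
\label{dual}
\end{equation}
where $S=\av{\varphi(X_1)-m_1(1)X_1}$ depends neither on $\theta$ nor on $\tg$.

For $\tg=\gamma$ and $\theta(q)=q$ we have $Y=X$, and both inequalities above are equalities. Thus $u(0,0)=S+\int\chi+\frac12\int\gamma\Gamma$. Subtracting this from (\ref{dual}) and using $\int\chi=\int\chi(\theta)\dot\theta$ proves (\ref{key}).

\section{The Replica-Symmetry-Breaking Phase at Small $n$}
\label{RSB}

Fix $T_0$, put $r=1-T_0$, and let $0<T\le T_0$. The constants $C$, and those implied by $O(\cdot)$, depend only on $T_0$.

\subsection{The Neighborhood of $q=0$}

By (ii) and (iii), $\Gamma_*(q)=q$ on $[0,q_{EA}]$. On this interval eqs.~(\ref{mom}) give $\av{m_2^2}=1$, and so
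\begin{equation}
u_*''(0,0)=1,\qquad \chi_*(q)=1-\int_0^q\gamma_*\,dt\,.
\label{chi}
\end{equation}
For $q\ge q_{EA}$ we have $\gamma_*=\beta$ and $u_*=\varphi+\beta(1-q)/2$, so $m_2=\beta(1-m_1^2)$. Hence $\chi_*(q_{EA})=\beta(1-q_{EA})$, and (\ref{chi}) yields the known sum rule $\int_0^1\gamma_*=1$. It follows, as in Ref.~\cite{AL}, that $q_{EA}\ge1-T\ge r$ and that $\gamma_*(q)\le1/(1-q)\le1/T_0$ on $[0,r]$.

Appendix \ref{appA} proves two parabolic estimates. For any order parameter with $\gamma\le1/T_0$ on $[0,r]$,
\begin{equation}
|\partial_y^ku|\le C\quad{\rm for}\quad q\le r/2,\ \ 1\le k\le6 .
\label{smooth}
\end{equation}
If in addition $u''(0,0)=1$, then
\begin{equation}
u''''(0,0)\le-1/C .
\label{hopf}
\end{equation}

Consider any such bounded $\gamma$. By parity and (\ref{smooth}), $|m_3|+|m_5|\le C|X_q|$. Since $\av{X_q^2}=O(q)$, both $\av{m_3^2}$ and $\av{m_5^2}$ are $O(q)$. Suppose further that $\gamma=O(b)$ on an interval $[0,b)$ with $b\le r/2$. On that interval eqs.~(\ref{ito}) give
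\begin{align*}
\tfrac{d}{dq}\av{m_2^3}&=3\av{m_2m_3^2}+O(\gamma)=O(b),\\
\tfrac{d}{dq}\av{m_4^2}&=\av{m_5^2}+O(\gamma)=O(b),\\
\tfrac{d}{dq}\av{m_3^2}&=\av{m_4^2}-6\gamma\av{m_2m_3^2}=\av{m_4^2}+O(b^2).
\end{align*}
Integrating and inserting in (\ref{mom}), we obtain the only expansion that we need:
\begin{equation}
\ddot\Gamma(q)=u''''(0,0)^2\,q-2u''(0,0)^3\,\gamma(q)+O(b^3).
\label{local}
\end{equation}

At equilibrium $\ddot\Gamma_*=0$ and $\av{m_2^3}\ge\av{m_2^2}^{3/2}=1$, so (\ref{mom}) gives $\gamma_*\le\av{m_3^2}/2=O(q)$. We may therefore use (\ref{local}) with $b=2q$:
\begin{equation}
\gamma_*(q)=aq+O(q^3),\qquad a=\tfrac12u_*''''(0,0)^2 .
\label{slope}
\end{equation}
By right-continuity this holds for every small $q$. By (\ref{smooth}) and (\ref{hopf}), $C^{-1}\le a\le C$. Thus $\dot q(0)$ exists and $T\dot q(0)=1/a$. Eqs.~(\ref{chi}) and (\ref{slope}) contain the identities of Ref.~\cite{CR} on which Ref.~\cite{PR} relies.

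\subsection{The Plateau}

Given a small $s>0$, choose a small $b$ such that
\begin{equation}
s=\frac{2}{b^2}\int_0^bq\,\gamma_*(q)\,dq=\frac23ab+O(b^3).
\label{defb}
\end{equation}
This is possible by continuity, and it gives $b=3s/(2a)+O(s^3)$. Since $s$ is an average of $\gamma_*$ over $[0,b]$, we have $s\le\gamma_*(b)$. Let
\[
\delta=(s-\gamma_*)\,{\bf 1}_{[0,b)},\qquad \gamma_\lambda=\gamma_*+\lambda\delta .
\]
For $0\le\lambda\le1$ these are order parameters, and $\gamma_1\ge s$. The function $\gamma_1$ is the plateau ansatz of Ref.~\cite{PR}.

Define $\eta=0$ on $[b,1]$ and
\begin{equation}
\eta(q)=2\int_q^b(t-q)\,(\gamma_*(t)-s)\,dt\quad{\rm on}\ [0,b].
\label{eta}
\end{equation}
Then $\ddot\eta=-2\delta$ and $\eta(b)=\dot\eta(b)=0$. Condition (\ref{defb}) says exactly that $\eta(0)=0$.

Moreover $\eta\ge0$. Indeed $\gamma_*$ is monotone, so on $[0,b]$ the function $\eta$ is first concave and then convex. The convex part lies above its tangent at $b$, which is zero. The concave part joins two nonnegative values.

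By (\ref{slope}), on $[0,b]$,
\[
\dot\eta=\frac a3(b-q)(b-3q)+O(b^4).
\]
To leading order $\eta$ is the cubic $aq(b-q)^2/3$, which appears in Ref.~\cite{Pei} as a property of the true optimizer. Set $I=\frac18\int\dot\eta^2$. Integration by parts gives
\begin{equation}
\int\delta\,\eta\,dq=4I,
\label{parts}
\end{equation}
and since $\int_0^1(1-v)^2(1-3v)^2dv=2/15$,
\begin{equation}
I=\frac{a^2b^5}{540}+O(b^7)=\frac{9}{640}\,\frac{s^5}{a^3}+O(s^7).
\label{I}
\end{equation}
By (\ref{var}), it remains to show that the minimum of $\cP$ over $\gamma\ge s$ is $\cP[\gamma_*]+I+O(b^7)$.

\subsection{The Lower Bound}

Let $\xi$ be a $C^1$ function that vanishes at $0$ and outside an interval $[0,O(b)]$, with $\dot\xi=O(b^2)$. For small $b$ we can apply (\ref{key}) with $\gamma=\gamma_*$ and $\theta=q+\xi$. The last term is nonnegative by (\ref{opt}). In the second term $\Gamma_*(\theta)-\Gamma_*=\xi$. In the first term, on the support of $\xi$, we have
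\begin{gather*}
\dot\theta^{1/2}-\dot\theta=-\tfrac12\dot\xi-\tfrac18\dot\xi^2+O(b^6),\\
\chi_*(\theta)=\chi_*+O(b^4),\qquad \chi_*=1+O(b^2),
\end{gather*}
by (\ref{chi}) and (\ref{slope}). Also $\int\chi_*\dot\xi=\int\gamma_*\xi$, by parts. Hence {\it every} order parameter $\tg$ satisfies
\begin{equation}
\cP[\tg]-\cP[\gamma_*]\ge\frac12\int(\tg-\gamma_*)\,\xi-\frac18\int\dot\xi^2-Cb^7 .
\label{lower}
\end{equation}
Take $\xi=\eta$. If $\tg\ge s$, then $(\tg-\gamma_*)\eta\ge\delta\eta$ because $\eta\ge0$. By (\ref{parts}),
\[
\cP[\tg]-\cP[\gamma_*]\ge2I-I-Cb^7=I-Cb^7 .
\]

\subsection{The Upper Bound}

We evaluate $\cP[\gamma_1]$. All the $\gamma_\lambda$ coincide with $\gamma_*$ on $[b,1)$, so Duhamel's formula for eq.~(\ref{pde}) reads
\begin{align}
u_\lambda(0,y)={}&\av{u_*(b,y+W_b)}\nonumber\\
&+\frac12\int_0^b\gamma_\lambda(q)\av{u_\lambda'(q,y+W_q)^2}\,dq\,.
\label{duh}
\end{align}
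The first term does not depend on $\lambda$. The second is $O(b^2)$, together with its first four derivatives, by (\ref{smooth}) and $\gamma_\lambda=O(b)$. Therefore
\[
u_\lambda''(0,0)=1+O(b^2),\qquad u_\lambda''''(0,0)^2=2a+O(b^2).
\]
Eqs.~(\ref{local}) and (\ref{slope}) now give, on $[0,b)$,
\begin{equation}
\ddot\Gamma_\lambda=2aq-2\gamma_\lambda+O(b^3)=-2\lambda\delta+O(b^3).
\label{Gl}
\end{equation}
Insert $\delta=-\ddot\eta/2$ in (\ref{first}) and integrate twice by parts. There are no boundary terms, since $\eta(0)=\Gamma_\lambda(0)=0$ and $\eta(b)=\dot\eta(b)=0$. As $\eta=O(b^3)$, eqs.~(\ref{Gl}) and (\ref{parts}) give
\[
\frac{d}{d\lambda}\cP[\gamma_\lambda]=-\frac14\int_0^b\eta\,\ddot\Gamma_\lambda\,dq=2\lambda I+O(b^7).
\]
Hence $\cP[\gamma_1]-\cP[\gamma_*]=I+O(b^7)$. Together with the lower bound and (\ref{I}), this proves (\ref{main}) for $0<T\le T_0$.

\subsection{The Zero-Temperature Limit}

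In every sample $f_J$ differs from its value at $T=0$ by at most $T\ln2$. At fixed $s$, the same bound holds for the finite-$N$ expression in (\ref{defphi}). So $\Phi$ and $f_{typ}$ exist at $T=0$ and are the limits of their values at $T>0$.

The constants in (\ref{main}) do not depend on $T$. Therefore (\ref{main}) holds at $T=0$ with $T\dot q(0)$ replaced by any of its limit points. Dividing by $s^5$ and letting $s\to0$ shows that there is only one limit point. This completes the proof of the theorem.

\section{On the Sample Complexity and the Shape of $q(x)$}
\label{LD}

Let $c=\frac9{640}(T\dot q(0))^3$. The function
\[
\Lambda(s)=s\,(f_{typ}-\Phi)=cs^6+O(s^8)
\]
is a limit of cumulant generating functions, and is therefore convex.

It is also differentiable for small $s>0$. At $T=0$ this is proved in section 5 of Ref.~\cite{CGKLM}. At $T>0$, let $\gamma$ be optimal at $s$. For $t$ near $s$, the function $\beta-(\beta-\gamma)(\beta-t)/(\beta-s)$ is an order parameter bounded below by $t$. By (\ref{var}) and (\ref{first}), the convex function $\Lambda$ is then touched from above at $s$ by a differentiable function, so it is differentiable at $s$.

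The G\"artner-Ellis argument \cite{DZ} now gives, for small $\Delta>0$ and all $0\le T<1$,
\begin{align*}
&\lim_{N\to\infty}\frac1N\ln{\rm Prob}(f_J\le f_{typ}-\Delta)\\
&\qquad=-\sup_{0\le s\le s_0}\,\big(s\Delta-\Lambda(s)\big)\\
&\qquad=-\tfrac56\,(6c)^{-1/5}\Delta^{6/5}+O(\Delta^{8/5}).
\end{align*}
With the numerical estimate $T\dot q(0)\to0.743368$ quoted in Ref.~\cite{PR}, the prefactor at $T=0$ is $1.6325$.

At fixed $T>0$ the shape of the optimizer $\tg$ in (\ref{var}) also follows. Take a smooth $\psi$ with compact support in $(0,\infty)$, and apply (\ref{lower}) to $\xi=\eta\pm\zeta$, where $\zeta(q)=b^4\psi(q/b)$. Using $\int\dot\eta\dot\zeta=2\int\delta\zeta$ and $(\tg-\gamma_1)\eta\ge0$, we get
\[
\cP[\tg]-\cP[\gamma_*]\ge I\pm\frac12\int(\tg-\gamma_1)\,\zeta\,dq-C_\psi b^7 .
\]
The left side is $I+O(b^7)$. Hence $(\tg-\gamma_1)(bv)/b$ tends to zero as a distribution in $v>0$. By monotonicity, $\tg(bv)/b$ tends to $2a/3$ for $0<v<1$ and to $av$ for $v>1$. In terms of the inverse function $q_n(x)$, for each fixed $z>1$,
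\[
\lim_{n\to0}\frac{q_n(nz)}{n}=\dot q(0)\max(z,3/2).
\]
This is the plateau of height $\frac32n\dot q(0)$ predicted in Ref.~\cite{PR}.

\section{Conclusions}
\label{C}

We have proved the law (\ref{law}), with its remainder, in the whole low-temperature phase including $T=0$. The mechanism is displayed in (\ref{lower}). Advancing the clock of the equilibrium magnetization by $\xi$ gains a term linear in $\xi$ and costs $\frac18\int\dot\xi^2$. The constraint $\gamma\ge\beta n$ acts on overlaps of order $n$, where the best $\xi$ is of order $n^3$, and both terms are then of order $n^5$. We have not addressed the finer properties of the optimizer established in Ref.~\cite{Pei}, nor the finite-$N$ estimates of Ref.~\cite{AL}.

\appendix

\section{Estimates on the Parisi Equation}
\label{appA}

Both estimates are of a standard kind, and versions of them appear in Refs.~\cite{AL,Pei}. We assume that $\gamma\le1/T_0$ on $[0,r]$.

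{\it Proof of (\ref{smooth}).} The function $v=u'$ satisfies $|v|\le1$ and $\dot v=-\frac12(v''+\gamma(v^2)')$. In the supremum norm, one derivative of the heat semigroup at time $\tau$ has norm at most $\tau^{-1/2}$. Duhamel's formula therefore gives, for $q<t\le r$,
\[
\|\partial_y^kv(q)\|\le\frac{\|\partial_y^{k-1}v(t)\|}{\sqrt{t-q}}
+\frac1{2T_0}\int_q^t\frac{\|\partial_y^k(v^2)(p)\|}{\sqrt{p-q}}\,dp .
\]
Suppose that the derivatives of $v$ of order less than $k$ are bounded by $C$ on $[0,t]$. Then $\|\partial_y^k(v^2)\|\le2\|\partial_y^kv\|+C$. Let $K$ be the supremum of $\sqrt{t-q}\,\|\partial_y^kv(q)\|$ over $t-\tau\le q<t$, which is finite by (ii). The inequality gives $K\le C+\pi\sqrt\tau K/T_0$. Fix $\tau\le r/10$ with $\pi\sqrt\tau\le T_0/2$, so that $K\le2C$. Each step of the induction on $k$ thus shortens the interval by $\tau$, and five steps prove (\ref{smooth}).

{\it Proof of (\ref{hopf}).} Put $w=-u'''$, which vanishes at $y=0$. Start the diffusion (\ref{sde}) at time $q$ from a point $y>0$. By (\ref{ito}), $w(t,X_t)\exp(3\int_q^t\gamma m_2)$ is a martingale. Stopping it when $X$ reaches zero gives
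\begin{equation}
w(q,y)=\Big\langle w(t,X_t)\,e^{3\int_q^t\gamma m_2}\,{\bf 1}\{X>0\ {\rm on}\ [q,t]\}\Big\rangle .
\label{fk}
\end{equation}
Taking $t=1$ shows that $w\ge0$ for $y\ge0$.

Since $u''(0,0)=1$ and $\int_0^2u''(0,y)\,dy\le1$, there is $z\in(0,2]$ with $w(0,z)\ge1/4$. By (\ref{smooth}) and (\ref{pde}), $w$ is uniformly Lipschitz in both variables for $q\le r/2$. So $w\ge1/8$ on $[0,\epsilon]\times[z-\epsilon,z+\epsilon]$, for some $\epsilon\in(0,r/2)$ depending only on $T_0$. Necessarily $z>\epsilon$.

Take $q=0$ and $t=T_0\epsilon$ in (\ref{fk}). On the positive half-line the drift of $X$ lies between $0$ and $1/T_0$. Consider the event that $y+W$ stays positive on $[0,t]$ and ends in $[z-\epsilon,z]$. On this event $X$ stays positive and ends in $[z-\epsilon,z+\epsilon]$. By the reflection principle the event has probability at least $y/C$ for small $y$. The exponential in (\ref{fk}) is at least one, so $w(0,y)\ge y/(8C)$. Letting $y\to0$ proves (\ref{hopf}).

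{\it The input needed at fixed temperature.} Take $T_0=T$, so that the bound $\gamma\le1/T_0$ is automatic. Then (iii) is used only to know that the support contains some interval $[0,r']$ with $r'>0$. As noted in Ref.~\cite{Pei}, this follows if $0$ is an accumulation point of the support.

Indeed, in that case (ii) gives $\dot\Gamma_*(0)=1$, so $u_*''(0,0)=1$ and (\ref{hopf}) applies. In a gap of the support $\gamma_*$ is constant, and (\ref{ito}) gives
\[
\dddot\Gamma_*=\av{m_4^2}-12\gamma_*\av{m_2m_3^2}+6\gamma_*^2\av{m_2^4}.
\]
This is at least $u_*''''(0,0)^2-Cq$, which is positive for small $q$. On a gap with both ends close to $0$, the function $\dot\Gamma_*$ would be strictly convex and at most one at the ends. It would then be less than one inside, which contradicts $\Gamma_*=q$ at both ends.

\section{The Plateau in a Small Magnetic Field}
\label{appB}

The same method yields the two remaining formulas of appendix B of Ref.~\cite{PR}. Fix $0<T<1$ and take $T_0=T$. In a field $h$ the functional $\cP_h$ is obtained by replacing $u(0,0)$ with $u(0,h)$.

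Let $b$ be small and $0\le s\le\gamma_*(b)$, without imposing (\ref{defb}). Define $\delta$ and $\gamma_\lambda$ as before, and put $D(q)=\int_q^b\delta$. Eq.~(\ref{Gl}) remains valid. Differentiate (\ref{duh}) twice at $y=0$. Since $\av{(u_\lambda''^2+u_\lambda'u_\lambda''')(q,W_q)}=1+O(b)$, we find
\[
u_\lambda''(0,0)=1+\lambda D(0)+O(b^3).
\]
With (\ref{Gl}) this gives $\dot\Gamma_\lambda=1+2\lambda D+O(b^3)$. One integration by parts in (\ref{first}) then yields $\cP[\gamma_1]-\cP[\gamma_*]=\frac12\int D^2+O(b^6)$. For $h^2=O(b^3)$, we expand $u_1(0,h)$ in $h$ and use (\ref{slope}):
\begin{align}
\cP_h[\gamma_1]-\cP[\gamma_*]={}&\frac{h^2}2+\frac{h^2sb}2-\frac{ah^2b^2}4+\frac{s^2b^3}6\nonumber\\
&-\frac{5asb^4}{24}+\frac{a^2b^5}{15}+O(b^6).
\label{trial}
\end{align}
This is the variational expression of Ref.~\cite{PR}, with $b=q_0$ and the overall sign reversed.

Now take $s=0$ and choose $b$ so that $\eta(0)=h^2$ in (\ref{eta}). Then $h^2=\frac23ab^3+O(b^5)$, and (\ref{trial}) equals $h^2/2-a^2b^5/10+O(h^4)$.

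For the matching lower bound, extend an arbitrary $\tg$ by zero to $[-h^2,0)$. By parity and (\ref{smooth}),
\[
\tilde u(0,h)=\av{\tilde u(0,W_{h^2})}+O(h^4)=\tilde u(-h^2,0)+O(h^4).
\]
The proof in section \ref{TC} applies unchanged to the bijection $\theta:[-h^2,1]\to[0,1]$ equal to $q+h^2$ for $q\le0$ and to $q+\eta$ for $q\ge0$. Negative times contribute nothing to the right side of (\ref{key}), and its last two terms are nonnegative. The first term is computed as in (\ref{lower}), now with a boundary term at $q=0$:
\[
\frac{h^2}2-\frac12\int\gamma_*\eta-\frac18\int\dot\eta^2+O(b^7)=\frac{h^2}2-\frac{a^2b^5}{10}+O(b^7).
\]
The two bounds agree. Since $f_{typ}(h)=-\min\cP_h$ \cite{Tal06},
\begin{align*}
f_{typ}(h)={}&f_{typ}(0)-\frac{h^2}2\\
&+\frac3{20}\Big(\frac{9}{4T\dot q(0)}\Big)^{1/3}|h|^{10/3}+O(h^4).
\end{align*}
This formula was predicted in Ref.~\cite{PR}, and it was proved in Ref.~\cite{Pei} with remainder $o(|h|^{10/3})$.

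\end{document}
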